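# The Price of Not Waiting in Fully Asynchronous Policy Evaluation over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the fully asynchronous push-pull stochastic average gradient method (APP-SAG) of Sha et al. benefits from faster processors when the link latencies stay the same. We prove that it slows down without bound. If every node makes $\nu$ updates per unit time, the wall-clock time constant grows at least linearly in $\nu$, even with the best stepsize. For every strongly connected digraph and all constant latencies, we determine the stepsize threshold and the best rate up to constant factors. For typical latencies the time constant has order $\nu^{1+\chi}$, where $\chi$ is $3/\beta$, $2/\beta$ or $3/(\beta+1)$, and $\beta$ is the number of independent cycles of the network. The case that occurs depends on how the push and pull flows compare. Rescaling the mixing weights removes the slowdown.

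## 1 Introduction

In distributed reinforcement learning, the nodes of a network evaluate a policy from samples that they keep locally. A synchronous method leaves the processors idle while messages travel. In the fully asynchronous model, a node never waits and updates with whatever its buffer holds. Sha et al. [1] designed APP-SAG for this model by combining push-pull gradient tracking [2, 3] with the stochastic average gradient (SAG) [4]. Their linear rate is stated in terms of the number of updates.

This suggests a question. *If the processors become faster and the links do not, how much faster does APP-SAG become?* We answer it for identical processors and constant latencies, with no stragglers and no adversary.

Existing results do not decide the question. With about $\nu$ updates per latency, the theorem of [1] allows only stepsizes of size $\exp(-\Omega(\nu\log\nu))$. The analyses in [5, 6] are also exponential in the delay bound. For constant delays, [7, 8] give sufficient stepsize ranges for related tracking methods by means of augmented matrices. Recent lower bounds for gradient tracking [9, 10] concern gradient noise. We know of no earlier result giving the true order of the stepsize threshold, or of the rate, as a function of the delays.

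Our answer is arithmetic. At some frequencies, every cycle of the network returns a signal almost in phase. The push and pull mechanisms damp such signals weakly, and gradient feedback amplifies them.

Several ingredients have precedents. Consensus with fixed delays is studied in [11]. Angel, Peres and Wilson [12] showed that Diophantine approximation governs the spectral gap of a Markov chain with two long cycles. Related mixing exponents appear in [13, 14], and our counting argument resembles the first-moment and pigeonhole steps of [14]. These works treat a single Markov chain, whereas we treat two chains in feedback. The instability is related to that of second-order consensus on long directed rings [15]. Small-gain arguments for gradient tracking come from [16].

The contributions are as follows.

- **(a)** We give an explicit quantity $\Theta$ that equals the stepsize threshold up to constants, and prove that the best time constant has order $\nu/\Theta$. This order always lies between $\nu$ and $\nu^4$.
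- **(b)** We find the exact exponent for typical latencies on every strongly connected digraph.
- **(c)** We show that rescaled mixing weights give a bounded time constant without any waiting.

Section 2 formulates the problem and Section 3 states the results. Section 4 studies the push/pull augmented digraphs in the frequency domain. Section 5 gives examples and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathrm i=\sqrt{-1}$. An $n\times n$ matrix acts blockwise on stacked vectors. Positive constants $c,c_0,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the digraph, the data and the parameters $\rho,\zeta,L$ below. They never depend on $\nu$, the latencies or the stepsize.

## 2 Problem formulation

### 2.1 Policy evaluation over networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes and no loops. Its edges are called *links*. Let $\bar{\mathcal E}$ consist of the links and one loop at each node. The degrees $d_i^{\rm in},d_i^{\rm out}$ count the loop.

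Node $i$ holds $m_i$ transitions, and $m=\sum_i m_i$. A transition with features $\phi,\phi'$, reward $R$ and discount $\gamma$ defines $\hat A_{i,q}=\phi(\phi-\gamma\phi')^{\mathsf T}$, $\hat b_{i,q}=R\phi$ and $\hat C_{i,q}=\phi\phi^{\mathsf T}$. As in [1, 17], minimizing the projected Bellman error with regularization $\rho\ge0$ amounts to finding the saddle point of the average of
$$w^{\mathsf T}(\hat A_{i,q}\theta-\hat b_{i,q})-\tfrac12w^{\mathsf T}\hat C_{i,q}w+\tfrac\rho2|\theta|^2 .$$
The primal and dual stepsizes are $\eta$ and $\zeta\eta$, with $\zeta>0$ fixed. In the variable $z=[\theta;w/\sqrt\zeta]$, sample $q$ contributes an affine field $G_{i,q}z-c_{i,q}$, where
$$G_{i,q}=\frac1m\begin{bmatrix}\rho I&\sqrt\zeta\,\hat A_{i,q}^{\mathsf T}\\-\sqrt\zeta\,\hat A_{i,q}&\zeta\hat C_{i,q}\end{bmatrix},\qquad G_i=\sum_qG_{i,q},\qquad G=\sum_iG_i .$$

**Assumption 1.** The digraph is strongly connected, the average $\hat A$ is invertible, and the average $\hat C$ is positive definite.

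If $Gx=\lambda x$ with $x=[x_1;x_2]\ne0$, then $|x|^2\operatorname{Re}\lambda=\rho|x_1|^2+\zeta x_2^*\hat Cx_2$. This is positive, because $x_2=0$ would force $\hat Ax_1=0$. Thus all eigenvalues of $G$ have positive real part. We use no other property of the data, so the results also cover strongly convex quadratic minimization. Let $z^*$ be the zero of the total field.

### 2.2 APP-SAG with constant latencies

**Assumption 2.** Every node updates at the times $k/\nu$. Link $e$ has constant latency $\ell_e\in[1,L]$. Here $\nu\ge1$ and $L\ge2$ are integers.

A message on link $e$ is therefore used $\tau_e=\lceil\nu\ell_e\rceil$ updates after it is sent. On loops, $\tau_{ii}=1$. Once every link has delivered its first message, Algorithm 1 of [1] reads
$$z_i^k=\frac1{d_i^{\rm in}}\sum_{j:(j,i)\in\bar{\mathcal E}}\big(z_j^{k-\tau_{ji}}-\eta y_j^{k-\tau_{ji}}\big),\qquad
y_i^k=\sum_{j:(j,i)\in\bar{\mathcal E}}\frac{y_j^{k-\tau_{ji}}}{d_j^{\rm out}}+g_i^k-g_i^{k-1}.\tag{1}$$
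Here $g_i^k=\sum_qg_{i,q}^k$ is the sum of the SAG table. At each update, node $i$ draws $q$ uniformly and independently, sets $g_{i,q}^k=G_{i,q}z_i^k-c_{i,q}$, and keeps its other entries.

The initialization in [1] establishes the tracking identity
$$\sum_{(j,i)\in\bar{\mathcal E}}\ \sum_{t=0}^{\tau_{ji}-1}\frac{y_j^{k-t}}{d_j^{\rm out}}=\sum_ig_i^k,\tag{2}$$
and every update preserves it. A state consists of the tables and the recent values of $z$ and $y$. It is *admissible* if it satisfies (2). Define the rate per update and the best wall-clock time constant by
$$r(\eta)=\inf_{\text{admissible initial states}}\ \liminf_{k\to\infty}\frac{-1}{2k}\log\mathbb E\,|z^k-\mathbf 1\otimes z^*|^2,\qquad t_*=\frac1{\nu\,\sup_{\eta>0}r(\eta)} .$$
Thus $t_*$ is the asymptotic time needed to divide the error by $e$ with the best stepsize.

## 3 The stepsize threshold and the convergence rate

### 3.1 Push and pull flows

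Let $u$ be the left Perron vector of the row-stochastic matrix with entries $1/d_i^{\rm in}$ for $(j,i)\in\bar{\mathcal E}$. Let $v$ be the right Perron vector of the column-stochastic matrix with entries $1/d_j^{\rm out}$. Normalize both to sum to one. The *pull flow* and the *push flow* are
$$f^{\mathsf R}_{ji}=u_i/d_i^{\rm in},\qquad f^{\mathsf C}_{ji}=v_j/d_j^{\rm out},\qquad (j,i)\in\bar{\mathcal E}.$$
Each is a positive rational circulation of total mass one.

Let $\beta=|\mathcal E|-n+1$. Comparing the two flows on the links defines three types of digraph.

| Type | Restrictions of $f^{\mathsf R},f^{\mathsf C}$ to $\mathcal E$ | Exponent $\chi$ |
|---|---|---|
| I | equal | $3/\beta$ |
| II | proportional but unequal | $2/\beta$ |
| III | not proportional | $3/(\beta+1)$ |

Fix a spanning tree, ignoring directions. Choose potentials $\varphi_i$ such that $\tau_{ji}+\varphi_j-\varphi_i=0$ on the tree links. Let $T\in\mathbb Z^\beta$ list the values of $\tau_{ji}+\varphi_j-\varphi_i$ on the other links. These are the signed delays around the fundamental cycles.

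We identify $\xi=(\omega,\psi)\in\mathbb R\times\mathbb R^\beta$ with the function on $\bar{\mathcal E}$ that equals $\omega$ on loops, $0$ on tree links, and $\psi$ on the other links. Its norm is taken in $\mathbb R^{1+\beta}$. For $\mathsf X\in\{\mathsf R,\mathsf C\}$, put $\Lambda_{\mathsf X}(\xi)=\langle f^{\mathsf X},\xi\rangle$. Since the flows are circulations,
$$M_{\mathsf X}:=\langle f^{\mathsf X},\tau\rangle=\Lambda_{\mathsf X}(1,T)\asymp\nu,\qquad |T|\asymp\nu .$$

For $p\in\mathbb Z^\beta$, define
$$\omega_p=\frac{2\pi\Lambda_{\mathsf R}(0,p)}{M_{\mathsf R}},\qquad \xi_p=(\omega_p,\ \omega_pT-2\pi p),\qquad \delta_p=|\xi_p|,\qquad \sigma_p=|\Lambda_{\mathsf C}(\xi_p)| .$$
The choice of $\omega_p$ makes $\Lambda_{\mathsf R}(\xi_p)=0$. Informally, $\omega_p$ is a resonant frequency of the pull mechanism, $\delta_p^2$ is its damping, and $\sigma_p$ is the detuning of the push mechanism. Set
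$$\Theta=\min\Big\{1,\ \inf_{p:\,\omega_p\ne0}\frac{\delta_p^2(\delta_p^2+\sigma_p)}{|\omega_p|}\Big\}.\tag{3}$$
From $|\omega_pT-2\pi p|\le\delta_p$ we obtain
$$p\ne0,\ \ \delta_p\le1\quad\Longrightarrow\quad \nu|\omega_p|\asymp|p|\ge1 .\tag{4}$$
Since $|\omega_p|\le\delta_p$, each ratio in (3) is at least $\delta_p^3$. Hence $\nu^{-3}\lesssim\Theta\le1$.

### 3.2 Main results

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *There are constants $c,C,\nu_0$ such that the following hold for all latencies.*

- *(a) If $0<\eta\le c\Theta$, then $r(\eta)\ge c\eta/\nu^2$.*
- *(b) If $\nu\ge\nu_0$ and $\eta\ge C\Theta$, then $r(\eta)<0$. In fact, an arbitrarily small error in one suitable coordinate of $z$, made once, grows exponentially in expectation.*
- *(c) If $\nu\ge\nu_0$, then $r(\eta)\le C\eta/\nu^2$ for every $\eta>0$.*

*Consequently, for $\nu\ge\nu_0$,*
$$t_*\asymp\nu/\Theta,\qquad\text{and in particular}\qquad \nu\lesssim t_*\lesssim\nu^4 .$$

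**Theorem 2.** *Let the latency vector be random with a bounded density on $[1,L]^{\mathcal E}$. For every $\varepsilon>0$ there is $K$ such that, for each sufficiently large $\nu$, with probability at least $1-\varepsilon$,*
$$K^{-1}\nu^{-\chi}\le\Theta\le K\nu^{-\chi}\qquad\text{and}\qquad K^{-1}\nu^{1+\chi}\le t_*\le K\nu^{1+\chi}.$$

**Remark 1.** Nodes that update only once every $L$ time units run (1) with $\tau\equiv1$. Theorem 1(a), applied with $\nu=1$, gives them a time constant independent of their processor speed. Not waiting is therefore slower than waiting by an unbounded factor.

The slowdown can be removed without waiting. In *rescaled APP-SAG*, a node gives weight $1-1/\nu$ to its own last $z$-message and weight $1/\nu$ to the buffer average. It retains the fraction $1-1/\nu$ of $y_i$ and distributes the rest as before. Identity (2) is read with the new weights. Scaling gossip weights by the number of updates per delay appears in [18], for pairwise updates on undirected graphs.

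**Theorem 3.** *For $\nu\ge2$ and all latencies, rescaled APP-SAG with $\eta=c/\nu$ has $r(\eta)\gtrsim1/\nu$. Its time constant is therefore $O(1)$.*

## 4 The push/pull augmented digraphs in the frequency domain

### 4.1 Two transfer matrices

The augmented digraphs of [1] store travelling messages in virtual nodes. With constant latencies, we can eliminate these nodes. For $\epsilon\in\mathbb C^{\bar{\mathcal E}}$, define $n\times n$ matrices by
$$H_{\mathsf R}[\epsilon]_{ij}=e^{-\epsilon_{ji}}/d_i^{\rm in},\qquad H_{\mathsf C}[\epsilon]_{ij}=e^{-\epsilon_{ji}}/d_j^{\rm out},\qquad (j,i)\in\bar{\mathcal E},$$
with all other entries zero. Write $H_{\mathsf X}(s)=H_{\mathsf X}[s\tau]$. Under the transform $\hat z(s)=\sum_kz^ke^{-sk}$, recursion (1) gives $\hat z=-\eta F\hat g$ up to initial terms, where
$$F(s)=(1-e^{-s})\,(I-H_{\mathsf R}(s))^{-1}H_{\mathsf R}(s)\,(I-H_{\mathsf C}(s))^{-1}.$$
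Both inverses exist for $\operatorname{Re}s>0$, by the row and column sums.

Let $\omega\in\mathbb R$, $p\in\mathbb Z^\beta$, $\xi=(\omega,\omega T-2\pi p)$ and $U=\operatorname{diag}(e^{\mathrm i\omega\varphi_i})$. Then
$$UH_{\mathsf X}(\mathrm i\omega+t)U^*=H_{\mathsf X}[\mathrm i\xi+t\tau]\qquad(t\in\mathbb C).\tag{5}$$
Also $\xi-\xi_p=(\omega-\omega_p)(1,T)$ and $\Lambda_{\mathsf R}(\xi)=(\omega-\omega_p)M_{\mathsf R}$. Thus
$$|\xi-\xi_p|\asymp\nu|\omega-\omega_p|\asymp|\Lambda_{\mathsf R}(\xi)|\lesssim|\xi| .\tag{6}$$

**Lemma 1.** *We have $(I-H_{\mathsf X}[\epsilon])^{-1}=N_{\mathsf X}(\epsilon)/D_{\mathsf X}(\epsilon)$ for entire functions that satisfy, on bounded sets,*
$$N_{\mathsf R}=\mathbf 1u^{\mathsf T}+O(|\epsilon|),\qquad N_{\mathsf C}=v\mathbf 1^{\mathsf T}+O(|\epsilon|),\qquad D_{\mathsf X}=\langle f^{\mathsf X},\epsilon\rangle+O(|\epsilon|^2).$$

*Proof.* The adjugate of $I-H_{\mathsf R}[0]$ is a nonzero multiple of $\mathbf 1u^{\mathsf T}$. Divide the adjugate and determinant of $I-H_{\mathsf R}[0]+E$ by that multiple. By Jacobi's formula, the results are
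$$\mathbf 1u^{\mathsf T}+O(|E|)\qquad\text{and}\qquad u^{\mathsf T}E\mathbf 1+O(|E|^2).\tag{7}$$
Take $E=H_{\mathsf R}[0]-H_{\mathsf R}[\epsilon]$. The push case follows by transposition. ∎

**Lemma 2.** *For nonzero $\xi\in[-\pi,\pi]^{1+\beta}$,*
$$\big|(I-H_{\mathsf X}[\mathrm i\xi])^{-1}\big|\lesssim\frac1{|\xi|^2+|\Lambda_{\mathsf X}(\xi)|}.$$

*Proof.* Since $f^{\mathsf R}$ is a circulation, every $x\in\mathbb C^n$ satisfies
$$S:=\operatorname{Re}\sum_iu_i\bar x_i\big((I-H_{\mathsf R}[\mathrm i\xi])x\big)_i=\frac12\sum_{(j,i)\in\bar{\mathcal E}}f^{\mathsf R}_{ji}\,|x_i-e^{-\mathrm i\xi_{ji}}x_j|^2 .$$
The tree links give $|x_i-x_1|\lesssim\sqrt S$ for all $i$. Each remaining edge $e$ then gives $|1-e^{-\mathrm i\xi_e}||x_1|\lesssim\sqrt S$. Hence
$$|\xi|^2|x|^2\lesssim S\lesssim|x|\,|(I-H_{\mathsf R}[\mathrm i\xi])x|,$$
and the inverse is $O(|\xi|^{-2})$. If $|\Lambda_{\mathsf R}(\xi)|$ exceeds a large multiple of $|\xi|^2$, Lemma 1 also bounds it by $O(1/|\Lambda_{\mathsf R}(\xi)|)$. For the push case, apply the same argument to $H_{\mathsf C}^{\mathsf T}$ with weights $v$. ∎

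### 4.2 Separating the centralized SAG from the network

Put
$$h=\frac{u^{\mathsf T}v}{M_{\mathsf R}M_{\mathsf C}}\asymp\nu^{-2},\qquad F_0(s)=F(s)-\frac h{e^s-1}\mathbf 1\mathbf 1^{\mathsf T}.$$
The subtracted term describes a centralized iteration with stepsize $\eta h$. The factor $\nu^{-2}$ arises because all but a fraction $O(1/\nu)$ of the push mass is in transit, and the same is true of the pull weight.

**Lemma 3.** *Let $a_0=c\Theta/\nu^2$ with $c$ small. In the half-plane $\operatorname{Re}s\ge-a_0$, the only singularities of $(I-H_{\mathsf X}(s))^{-1}$ are simple poles at $2\pi\mathrm i\mathbb Z$. There, $F_0$ is analytic and $|F_0(s)|\lesssim1/\Theta$.*

*Proof.* For a small constant $c_0$ and $0<|s|\le2c_0/\nu$, Lemma 1 shows that both inverses exist and have simple poles at zero. It also gives
$$F(s)=\frac hs\big(\mathbf 1\mathbf 1^{\mathsf T}+O(\nu|s|)\big).\tag{8}$$
Thus $F_0=O(1/\nu)$ on this disc.

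Now let $c_0/\nu\le|\omega|\le\pi$. Choose $p$ so that $\xi=(\omega,\omega T-2\pi p)$ lies in $[-\pi,\pi]^{1+\beta}$. We claim that
$$|\xi|^2\big(|\xi|^2+|\Lambda_{\mathsf R}(\xi)|+|\Lambda_{\mathsf C}(\xi)|\big)\gtrsim\Theta|\omega| .\tag{9}$$
If $|\xi|$ exceeds a small constant, this follows from $\Theta\le1$. Otherwise (6) gives
$$|\omega_p|\ge|\omega|/2,\qquad \delta_p\lesssim|\xi|,\qquad \sigma_p\lesssim|\Lambda_{\mathsf R}(\xi)|+|\Lambda_{\mathsf C}(\xi)|,$$
and (9) follows from (3).

By (5), Lemma 2 and (9), the norms of the two inverses at $s=\mathrm i\omega$ have product $O(1/(\Theta|\omega|))$. Moreover, (9) implies $|\xi|^2\gtrsim\Theta/\nu$, so each norm is $O(\nu/\Theta)$. Moving $s$ to the left by at most $a_0$ changes $H_{\mathsf X}(s)$ by $O(\nu a_0)$. For small $c$, a Neumann series shows that each norm at most doubles. At these points $|1-e^{-s}|\asymp|\omega|$, so $F$ and $F_0$ are $O(1/\Theta)$.

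By periodicity, we have covered the strip $-a_0\le\operatorname{Re}s\le0$. The maximum principle in the variable $e^{-s}$ completes the proof. ∎

## 5 Examples

**Directed rings.** Here $\beta=1$ and $T$ is the total delay. Both flows are uniform, so $\omega_p=2\pi p/(n+T)$, $\xi_p=\omega_p(1,-n)$ and $\sigma_p=0$. Hence $\Theta\asymp\nu^{-3}$ and $t_*\asymp\nu^4$ for *all* latencies. This already applies to two nodes.

**Balanced digraphs.** If $d_i^{\rm in}=d_i^{\rm out}$ for all $i$, both flows are uniform and the type is I. Typical latencies give $t_*\asymp\nu^{1+3/\beta}$.

Equal latencies are the worst case. If every link has delay $\tau_0$, then $T=\tau_0p$ for some integer vector $p\neq0$. Applying (6) at $\omega=2\pi/\tau_0$, and then (4), gives $\delta_p\asymp|\omega_p|\asymp1/\nu$. Thus $t_*\asymp\nu^4$ on every balanced digraph.

**A digraph of type II.** Let a root send to four nodes. Let these send in pairs to two further nodes, both of which send to the root. Then $\beta=4$. Let $f$ equal $1$ on the first eight links and $2$ on the last two. On the links, $f^{\mathsf R}=f/20$ and $f^{\mathsf C}=f/21$. Typically $t_*\asymp\nu^{3/2}$.

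**A digraph of type III.** Take three nodes and the links $12,13,21,23,31$, so that $\beta=3$. In this order, the pull flow is proportional to $(3,1,2,1,2)$ and the push flow to $(2,2,1,1,3)$. Typically $t_*\asymp\nu^{7/4}$, compared with $\nu^2$ for a balanced digraph with the same $\beta$. The mismatch between push and pull helps, because it separates their resonances.

## 6 Conclusion

With constant latencies, additional updates make APP-SAG slower. One factor of $\nu$ is lost because most of the state is in transit. A further factor $1/\Theta$ is lost to resonance, and its typical exponent is determined by the cycle rank and the two flows. Tuning the stepsize cannot recover these losses, but rescaling the mixing weights does.

Our constants depend on the data, including the table sizes, which stay fixed as $\nu$ grows. We have not treated unequal processor speeds or random latency jitter.

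## Appendix A. Proof of Theorem 1

Subtract $z^*$ from every $z_i$, and subtract $G_{i,q}z^*-c_{i,q}$ from each table entry. This preserves (1) and (2), so we may assume $z^*=0$ and $c_{i,q}=0$.

### A.1 Proof of part (a)

Fix an admissible state at $k=0$ and transform (1) over $k\ge1$. As an identity of power series in $e^{-s}$,
$$\hat z=-\eta F\hat g+(I-H_{\mathsf R})^{-1}\big(P_1-\eta H_{\mathsf R}(I-H_{\mathsf C})^{-1}P_2\big).$$
The polynomials $P_1,P_2$ collect the initial terms of the two equations in (1).

By (2), the blocks of $P_2$ sum to zero at $s=0$. Thus $(I-H_{\mathsf C})^{-1}P_2$ is regular there, by Lemma 1. By Lemmas 1 and 3, the second term of the identity equals $(\mathbf 1\otimes x^1)/(e^s-1)+W(s)$ for some vector $x^1$ and some $W$ analytic on $\operatorname{Re}s\ge-a_0$. Define
$$x^{k+1}=x^k-\eta h\sum_ig_i^k,\qquad \check z^k=z^k-\mathbf 1\otimes x^k .$$
The transform of $\check z$ is then $-\eta F_0\hat g+W$.

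The spectrum of $G$ lies in the open right half-plane. For small $\eta h$, there is therefore $a\asymp\eta h$ with $|(I-\eta hG)^k|\lesssim e^{-2ak}$. If $\eta/\Theta$ is small, then $a\le a_0$.

For a random sequence, put $\|x\|^2=\sum_{k=1}^Ne^{2ak}\,\mathbb E|x^k|^2$. Let $B_0$ denote finite numbers that may depend on anything except $N$. Causality, Parseval's identity and Lemma 3 give
$$\|\check z\|\lesssim(\eta/\Theta)\|g\|+B_0.\tag{10}$$

Next consider the table errors $b_{i,q}^k=g_{i,q}^k-G_{i,q}z_i^k$. If sample $q$ is drawn, then $b_{i,q}^k=0$. Otherwise
$$b_{i,q}^k=b_{i,q}^{k-1}-G_{i,q}\Delta z_i^k,\qquad \Delta z^k=z^k-z^{k-1}.$$
The draw is independent of $z^k$ and of the past. Therefore
$$\|b_{i,q}\|\le\sqrt{1-1/m_i}\,\big(e^a\|b_{i,q}\|+C\|\Delta z\|\big)+B_0 .$$
Since $a$ is small, the first term can be absorbed on the left. Hence
$$\|b\|\lesssim\|\Delta z\|+B_0\lesssim\eta h\|g\|+\|\check z\|+B_0\lesssim(\eta/\Theta)\|g\|+B_0.\tag{11}$$

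Finally,
$$x^{k+1}=(I-\eta hG)x^k-\eta h\sum_i\Big(G_i\check z_i^k+\sum_qb_{i,q}^k\Big).$$
Young's convolution inequality gives $\|x\|\lesssim\|\check z\|+\|b\|+B_0$. Together with (10) and (11), this yields
$$\|g\|\lesssim\|x\|+\|\check z\|+\|b\|\lesssim(\eta/\Theta)\|g\|+B_0 .$$
For small $\eta/\Theta$, all these norms are bounded uniformly in $N$. Thus $r(\eta)\ge a\asymp\eta/\nu^2$. ∎

Part (a) also holds under the sampling assumption of [1], in which every sample is used within a fixed number of updates. Each table error is then a bounded sum of recent increments, which gives (11) directly.

### A.2 Characteristic roots

The expected tables satisfy $\mathbb Eg_i^k=(1-1/m_i)\mathbb Eg_i^{k-1}+G_i\mathbb Ez_i^k/m_i$. Put
$$\mathbf G(s)=\operatorname{diag}\Big(\frac{G_i}{m_i-(m_i-1)e^{-s}}\Big).$$
Call $s_0$ a *root* if $\mathbf G$ and both inverses in $F$ exist at $s_0$, and $\det(I+\eta F(s_0)\mathbf G(s_0))=0$.

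Start at the solution, and add an error $\varepsilon_0$ to $z^0$ just after averaging. The update ends in one of finitely many admissible states. The transform of $(\mathbb Ez^k)_{k\ge0}$ is
$$(I+\eta F\mathbf G)^{-1}(I-H_{\mathsf R})^{-1}\varepsilon_0 .$$
At a root $s_0$, some column of this rational matrix has a pole. For $\varepsilon_0$ along the corresponding coordinate, $\limsup_k|\mathbb Ez^k|^{1/k}\ge e^{\operatorname{Re}s_0}$. Hence
$$r(\eta)\le-\operatorname{Re}s_0.\tag{12}$$

We locate roots with the following consequence of Rouché's theorem.

**(R)** Let $\mathcal D$ be a closed disc centred at an eigenvalue of a fixed matrix $\mathcal M$ and containing no other eigenvalue. If $E(\lambda)$ is analytic and uniformly small enough on $\mathcal D$, then $\det(\lambda I-\mathcal M+E(\lambda))$ vanishes somewhere in $\mathcal D$.

### A.3 Proof of parts (b) and (c)

**Large stepsizes.** The matrix $\mathcal M_\infty=\operatorname{diag}(G_i/(m_id_i^{\rm in}))$ has a nonzero eigenvalue, because $\sum_i\operatorname{tr}G_i>0$. Take a small disc around it that avoids zero, and set $e^{-s}=-1/(\eta\lambda)$.

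For $\nu\ge2$ we have $F\mathbf G=e^{-s}\mathcal M_\infty+O(|e^{-s}|^2)$ as $e^{-s}\to0$, uniformly in $\tau$. Thus
$$\lambda(I+\eta F\mathbf G)=\lambda I-\mathcal M_\infty+O(1/\eta).$$
By (R), there is a constant $\bar\eta$ such that every $\eta\ge\bar\eta$ produces a root with $\operatorname{Re}s>0$. This proves (b) and (c) for such $\eta$.

From now on, assume $\eta\le\bar\eta$. Let $\mathcal M=\mathbf 1\mathbf 1^{\mathsf T}\mathbf G(0)$. Every eigenvalue of $G$ is an eigenvalue of $\mathcal M$. Fix a disc $\mathcal D$ around one of them, as in (R), inside the open right half-plane.

**The slow root.** Set $s=-\eta h\lambda$ for $\lambda\in\mathcal D$. By (8),
$$\lambda(I+\eta F\mathbf G)=\lambda I-\mathcal M+O(1/\nu).$$
For large $\nu$, (R) gives a root with $|s|\lesssim\eta/\nu^2$. With (12), this proves (c).

**The resonant root.** Suppose $K\Theta\le\eta\le\bar\eta$, where $K$ is a large constant. The implicit constants below do not depend on $K$. Since $\Theta<1$, some $p$ has ratio at most $2\Theta$ in (3). Dropping the subscript $p$, we have
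$$\delta^3\le2\bar\eta/K,\qquad \eta|\omega|\ge\tfrac K2\,\delta^2(\delta^2+\sigma).\tag{13}$$

Write $s=\mathrm i\omega+x/\nu$, with $x\in\mathbb C$ small. Apply (5) and Lemma 1 with $\epsilon=\mathrm i\xi+x\tau/\nu$, and put $\mu_{\mathsf X}=M_{\mathsf X}/\nu\asymp1$. As functions of $x$,
$$D_{\mathsf X}=\mathrm i\Lambda_{\mathsf X}(\xi)+\mu_{\mathsf X}x+O((\delta+|x|)^2),\qquad D_{\mathsf X}'=\mu_{\mathsf X}+O(\delta+|x|).$$
By Rouché's theorem, $D_{\mathsf X}$ has a zero $-\alpha_{\mathsf X}$, where
$$\alpha_{\mathsf R}=O(\delta^2),\qquad \alpha_{\mathsf C}=\pm\,\mathrm i\sigma/\mu_{\mathsf C}+O(\delta^2).$$
Integrating the derivative from this zero gives $D_{\mathsf X}=\mu_{\mathsf X}(x+\alpha_{\mathsf X})(1+O(\delta+|x|))$. By (4), we also have $1-e^{-s}=\mathrm i\omega(1+O(\delta+|x|))$. Since $U$ commutes with $\mathbf G$,
$$\eta\,UF\mathbf GU^*=\frac{\mathrm i\kappa}{(x+\alpha_{\mathsf R})(x+\alpha_{\mathsf C})}\big(\mathcal M+O(\delta+|x|)\big),\qquad \kappa=\eta\omega\nu^2h .\tag{14}$$
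The error term is analytic in $x$. By (13), $K\delta^2(\delta^2+\sigma)\lesssim|\kappa|\lesssim\delta$.

For $\lambda\in\mathcal D$, solve $(x+\alpha_{\mathsf R})(x+\alpha_{\mathsf C})=-\mathrm i\kappa\lambda$ by
$$x(\lambda)=-\frac{\alpha_{\mathsf R}+\alpha_{\mathsf C}}2+\sqrt{Z},\qquad Z=\frac{(\alpha_{\mathsf R}-\alpha_{\mathsf C})^2}4-\mathrm i\kappa\lambda .$$
The first term of $Z$ has imaginary part $O(\delta^2(\delta^2+\sigma))=O(|\kappa|/K)$. The second has imaginary part $-\kappa\operatorname{Re}\lambda$. Hence $|\operatorname{Im}Z|\gtrsim|\kappa|$ for large $K$, and the principal square root is analytic on $\mathcal D$. Since $|Z|\lesssim\sigma^2+|\kappa|$,
$$\operatorname{Re}\sqrt Z\ge\frac{|\operatorname{Im}Z|}{2\sqrt{|Z|}}\gtrsim\frac{|\kappa|}{\sigma+\sqrt{|\kappa|}}\gtrsim\sqrt K\,\delta^2 .$$
On the other hand, $\operatorname{Re}(\alpha_{\mathsf R}+\alpha_{\mathsf C})=O(\delta^2)$. For large $K$, we conclude that $\operatorname{Re}x(\lambda)>0$ throughout $\mathcal D$.

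Finally, $\delta+|x(\lambda)|\lesssim\sqrt\delta\lesssim K^{-1/6}$. Substituting $x(\lambda)$ into (14) gives
$$\lambda\,U(I+\eta F\mathbf G)U^*=\lambda I-\mathcal M+O(K^{-1/6}).$$
By (R), there is a root with $\operatorname{Re}s>0$. This proves (b). ∎

## Appendix B. Proof of Theorem 2

In this appendix, constants may also depend on the bound on the density.

### B.1 The three types

In type I, $\sigma_p=0$.

In type II, $f^{\mathsf C}=\lambda f^{\mathsf R}$ on the links for some $\lambda\ne1$. Both flows have mass one, so $\Lambda_{\mathsf C}(\xi)-\lambda\Lambda_{\mathsf R}(\xi)=(1-\lambda)\omega$. Hence $\sigma_p\asymp|\omega_p|$.

In type III, the forms $\Lambda_{\mathsf R}(0,\cdot)$ and $\Lambda_{\mathsf C}(0,\cdot)$ are linearly independent, because a circulation on the links is determined by its values off the tree.

Type III also forces $\beta\ge3$. If $\beta=1$, all circulations on the links are proportional. If $\beta=2$, the digraph is a directed cycle with one ear. Its two cycles leave one node by different links, which carry equal push flow. They enter one node by different links, which carry equal pull flow. Both flows are therefore proportional to the sum of the two cycles.

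### B.2 Counting resonances

**Lemma 4.** *For $0<w\le\delta\le1$,*
$$\mathbb P(\exists p\ne0:\ |\omega_p|\le w,\ \delta_p\le\delta)\lesssim\nu w\delta^{\beta-1}.\tag{15}$$
*In type III, for $\nu\ge2$ and $\sigma>0$,*
$$\mathbb P(\exists p\ne0:\ |\omega_p|\le w,\ \delta_p\le\delta,\ \sigma_p\le\sigma)\lesssim\nu w\delta^{\beta-2}\Big(\sigma+\frac{\log\nu}\nu\Big).\tag{16}$$

*Proof.* Each value of $\tau$ has probability $O(\nu^{-|\mathcal E|})$. Since $T$ and the $n-1$ tree delays determine $\tau$, each value of $T$ has probability $O(\nu^{-\beta})$.

Fix a vector $p$ for which the event can occur. By (4), $|p|\lesssim\nu w$, and on the event
$$|T-2\pi p/\omega_p|\le\varrho:=C\nu\delta/|p|,\qquad \varrho\gtrsim1 .$$
Thus $T$ lies in a tube of radius $\varrho$ and length $O(\nu)$ around the line $\mathbb Rp$. The tube contains $O(\nu\varrho^{\beta-1})$ integer points, so it has probability $O((\delta/|p|)^{\beta-1})$. Summing over $0<|p|\lesssim\nu w$ proves (15).

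For (16), let $Q$ be a common denominator of the flows. Consider the integers
$$X=QM_{\mathsf R},\quad Y=QM_{\mathsf C},\quad A=Q\Lambda_{\mathsf R}(0,p),\quad B=Q\Lambda_{\mathsf C}(0,p).$$
They satisfy $\omega_p=2\pi A/X$ and $\sigma_p=2\pi|AY-BX|/(QX)$. The event therefore requires $|A|\asymp|p|$ and $|AY-BX|\lesssim\nu\sigma$.

Let $g=\gcd(A,B)$. The integer $AY-BX$ has $O(1+\nu\sigma/g)$ possible values. Each value determines $X$ modulo $|A|/g$, and then $X$ determines $Y$. So each value arises from $O(\nu g/|p|)$ pairs $(X,Y)$.

A pair $(X,Y)$ fixes $\omega_p$. It confines $T$ to a ball of radius $\varrho$ in an affine subspace of codimension two, which contains $O(\varrho^{\beta-2})$ integer points. The probability for this $p$ is thus
$$O\big((\sigma+g/\nu)\,\delta^{\beta-2}|p|^{1-\beta}\big).$$

Among vectors with $|p|\le P$, each pair $(A,B)$ occurs $O(P^{\beta-2})$ times. The sum of $\gcd(A,B)$ over these pairs, with $A\ne0$, is
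$$\lesssim\sum_{g\le CP}g\,(P/g)^2\lesssim P^2\log(2P).$$
Summing over dyadic shells up to $|p|\lesssim\nu w$ proves (16). ∎

### B.3 The lower bound on $\Theta$

Let $\vartheta=t\nu^{-\chi}$, with $t>0$ small. If $\Theta<\vartheta$, some $p\ne0$ satisfies
$$\delta_p^2(\delta_p^2+\sigma_p)<\vartheta|\omega_p|\le\vartheta\delta_p .$$

In type I, this gives $\delta_p\le\vartheta^{1/3}$, which by (15) has probability $O(t^{\beta/3})$.

In type II, it gives $\delta_p\lesssim\vartheta^{1/2}$, which has probability $O(t^{\beta/2})$.

In type III, it gives $\delta_p\le\vartheta^{1/3}$ and $\sigma_p\le\vartheta/\delta_p$. Apply (16) with $w=\delta=2^{-j}\vartheta^{1/3}$ and $\sigma=2\vartheta/\delta$, and sum over $j\ge0$. Since $\beta\ge3$, the total is
$$O\big(\nu\vartheta^{(\beta+1)/3}+\vartheta^{(\beta-1)/3}\log\nu\big)=O(t^{(\beta+1)/3})+o(1).$$

### B.4 The upper bound on $\Theta$

The points $\xi_p$ form a lattice in the fixed $\beta$-dimensional space $\ker\Lambda_{\mathsf R}$. Its basis $\xi_{e_1},\dots,\xi_{e_\beta}$, together with $(1,T)$, has determinant $\pm(2\pi)^\beta$. The distance from $(1,T)$ to $\ker\Lambda_{\mathsf R}$ has order $\nu$. The lattice therefore has covolume of order $1/\nu$.

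We use Minkowski's theorem: a centrally symmetric convex body whose volume exceeds $2^\beta$ times the covolume contains a nonzero lattice point.

In types I and II, it gives $p\ne0$ with $\delta_p\le\delta:=C\nu^{-1/\beta}$. By (15), outside an event of probability $O(t)$, every such $p$ has $|\omega_p|>t\delta$. Then (3) gives $\Theta\le\delta^3/t$ in type I and $\Theta\lesssim\delta^3/t+\delta^2$ in type II.

In type III, use the body
$$\{\xi\in\ker\Lambda_{\mathsf R}:\ |\xi|\le\delta,\ |\Lambda_{\mathsf C}(\xi)|\le\delta^2\}.$$
Its volume is $\gtrsim\delta^{\beta+1}$, so it contains a nonzero lattice point for $\delta=C\nu^{-1/(\beta+1)}$. By (16), outside an event of probability $O(t)$, every such point has $|\omega_p|>t\delta$. Then $\Theta\le2\delta^3/t$.

In all three types, $\Theta\lesssim\nu^{-\chi}/t$ with probability $1-O(t)$. Choose $t$ small, combine this with Section B.3, and apply Theorem 1. ∎

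## Appendix C. Proof of Theorem 3

Rescaling replaces $H_{\mathsf X}(s)$ by $H^\circ_{\mathsf X}(s)=(1-1/\nu)e^{-s}I+H_{\mathsf X}(s)/\nu$. Thus
$$\nu(I-H^\circ_{\mathsf X}(s))=I-H_{\mathsf X}(s)+(\nu-1)(1-e^{-s})I .$$
For $0<|s|\le2c_0/\nu$, expansion (7) and its transpose give
$$F^\circ(s)=\frac{h^\circ}{e^s-1}\mathbf 1\mathbf 1^{\mathsf T}+O(\nu),\qquad h^\circ=\frac{\nu^2\,u^{\mathsf T}v}{(M_{\mathsf R}+\nu-1)(M_{\mathsf C}+\nu-1)}\asymp1 .$$

For $c_0/\nu\le|\omega|\le\pi$, we have
$$|1-(1-1/\nu)e^{-\mathrm i\omega}|=\big(\nu^{-2}+4(1-1/\nu)\sin^2(\omega/2)\big)^{1/2}\ge1/\nu+c|\omega| .$$
The absolute row sums of $H_{\mathsf R}(\mathrm i\omega)$ and the absolute column sums of $H_{\mathsf C}(\mathrm i\omega)$ equal one. Hence both inverses $(I-H^\circ_{\mathsf X}(\mathrm i\omega))^{-1}$ are $O(1/|\omega|)$. Moving $s$ to the left by $t\le c/\nu$ changes $H^\circ_{\mathsf X}$ by $O(t)$, so these bounds persist for small $c$. At these points $F^\circ=O(1/|\omega|)=O(\nu)$.

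By the maximum principle, Lemma 3 holds for the rescaled method with $h^\circ$ in place of $h$, with $a_0=c/\nu$, and with the bound $O(\nu)$ in place of $O(1/\Theta)$. The proof in Section A.1 now applies whenever $\eta\nu$ is small. It gives $r(\eta)\gtrsim\eta h^\circ\asymp\eta$. ∎

## References

1. X. Sha, J. Zhang, K. You, K. Zhang, T. Başar. Fully asynchronous policy evaluation in distributed reinforcement learning over networks. arXiv:2003.00433.
2. S. Pu, W. Shi, J. Xu, A. Nedić. Push-pull gradient methods for distributed optimization in networks. *IEEE Trans. Automatic Control*, 2021.
3. R. Xin, U. A. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters*, 2018.
4. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 2017.
5. J. Zhang, K. You. Fully asynchronous distributed optimization with linear convergence in directed networks. arXiv:1901.08215.
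6. Y. Tian, Y. Sun, G. Scutari. Achieving linear convergence in distributed asynchronous multiagent optimization. *IEEE Trans. Automatic Control*, 2020.
7. E. Makridis et al. Distributed optimization with gradient tracking over heterogeneous delay-prone directed networks. arXiv:2504.10964.
8. M. Doostmohammadian, N. Kasagatta Ramesh, A. Aghasi. Delay-tolerant augmented-consensus-based distributed directed optimization. arXiv:2510.02889.
9. F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic push-pull over time-varying digraphs. arXiv:2610.32422.
10. S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.
11. K. I. Tsianos, M. G. Rabbat. The impact of communication delays on distributed consensus algorithms. arXiv:1207.5839.
12. O. Angel, Y. Peres, D. B. Wilson. Card shuffling and Diophantine approximation. *Annals of Applied Probability*, 2008.
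13. L. Boczkowski, Y. Peres, P. Sousi. Sensitivity of mixing times in Eulerian digraphs. arXiv:1603.05639.
14. S. Feng, B. Gerencsér. Mixing on the cycle with constant size perturbation. arXiv:2411.07125.
15. E. Tegling, B. Bamieh, H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708.
16. A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017.
17. S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. *ICML*, 2017.
18. M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
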